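# ONE CROSS-RATIO INEQUALITY: A SHORT PROOF OF THE SUBCENSA SELECTION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A block-sparse decoder with grouped-query attention (GQA) ranks cache blocks by estimated attention probabilities averaged over several heads. The main theorem of the SubCenSA paper bounds the resulting selection error by the oscillation of the log-mass residuals. We give a shorter, self-contained proof of its complete form, with the same constants. It covers score ratios, total variation, top-$m$ recovery, multiplicative and additive mass retention, and output error. The proof sums one pairwise inequality over a set and its complement, leaving a product $ut$ of two probabilities. The estimate $ut\le u$ then gives all the multiplicative guarantees, and $4ut\le(u+t)^2$ gives all the additive ones. No extremal distribution, maximization, or external theorem is needed.

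## 1 INTRODUCTION

Long-context decoding is cheaper when each query reads only a few blocks of the key-value cache. Under GQA, several heads share the selected blocks. Each head normalizes its own estimated block masses, so an error in one block changes the scores of all the others.

The SubCenSA paper (Anonymous, n.d.) analyzes this effect. Its Theorems 1 and 2 concern a single head and lead to its main result, Theorem 3, on the shared selector. Its Theorem 17 is the complete form of that result and adds total-variation and additive guarantees. The proof there needs two separate arguments about normalization. One brackets the shift of the log-normalizer. The other rewrites total variation as a mean absolute deviation, reduces to an extremal two-point law, and maximizes a rational function of its mean. We replace both with one inequality.

This paper contributes: (1) **One argument for both kinds of error.** The ratio bound and the sharp total-variation bound come from two estimates of the same product. (2) **A complete proof at full strength.** A single comparison of sets gives all three selection guarantees, and the output bound is proved directly. The theorem belongs to the SubCenSA authors, and our contribution is its derivation.

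## 2 BACKGROUND AND RELATED WORK

**Attention and atoms.** Fix a finite set of tokens with values $\mathbf v_i$, and a finite group $G$ of heads with real logits $s_{h,i}$. Arithmetic is exact. For a non-empty token set $R$, define

$$
w_{h,i}=\frac{e^{s_{h,i}}}{\sum_j e^{s_{h,j}}},\qquad
\mathbf o_h=\sum_i w_{h,i}\mathbf v_i,\qquad
\mathbf o_{h,R}=\frac{\sum_{i\in R}w_{h,i}\mathbf v_i}{\sum_{i\in R}w_{h,i}}. \tag{1}
$$

The tokens are partitioned into non-empty *atoms* $\mathcal X=\{\mathcal A\}\cup\mathcal O$. The mandatory atom $\mathcal A$ is always read, and $\mathcal O$ consists of the optional blocks. If no token is mandatory, drop $\mathcal A$ throughout. We identify a set of atoms with its tokens and extend masses and probabilities to sets by summation.

**Estimates and residuals.** An atom $x$ has mass $M_h(x)=\sum_{i\in x}e^{s_{h,i}}$ and an arbitrary estimate $\widehat M_h(x)>0$. Given weights $\beta_h\ge0$ that sum to one, put

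$$
p_h=\frac{M_h}{M_h(\mathcal X)},\qquad
\widehat p_h=\frac{\widehat M_h}{\widehat M_h(\mathcal X)},\qquad
J=\sum_h\beta_hp_h,\qquad
\widehat J=\sum_h\beta_h\widehat p_h. \tag{2}
$$

The residuals $e_{h,x}=\log M_h(x)-\log\widehat M_h(x)$ determine

$$
\omega_h=\max_x e_{h,x}-\min_x e_{h,x},\qquad
\Omega=\max_h\omega_h,\qquad
\tau_G=\sum_h\beta_h\tanh(\omega_h/4). \tag{3}
$$

Total variation is $\mathrm{TV}(J,\widehat J)=\max_{S\subseteq\mathcal X}|J(S)-\widehat J(S)|$.

**Shared selection.** Fix $1\le m<|\mathcal O|$. Let $S^\star$ and $\widehat S$ be top-$m$ subsets of $\mathcal O$ under $J$ and $\widehat J$, respectively, with ties broken arbitrarily. The true margin is

$$
\Delta=\min_{B\in S^\star,\ C\in\mathcal O\setminus S^\star}\log\frac{J(B)}{J(C)}.
$$

**Relation to prior work.** Apart from SubCenSA, the closest selection result is that of Hwang (2026, Theorem 1), who obtains a retention factor $e^{-4\eta}$ and an output bound from a uniform log-score error $\eta$. The truncation identity we use is a rearrangement of those of Tzachristas et al. (2025) and Tian et al. (2026). Passing from a score bound to a top-$m$ bound is standard and also appears in the SubCenSA proof.

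The oscillation $\omega_h$ is Hilbert's projective distance between $p_h$ and $\widehat p_h$. The sharp bound $\mathrm{TV}\le\tanh(\omega/4)$ appears in Reeb et al. (2011), with further proofs by Cohen & Fausti (2023), Wu & Xu (2026), and Mihajlovic (2026). The closest to ours is that of Wu & Xu, who reduce to a function of one probability and maximize it.

Our ingredients are classical. Merging atoms cannot increase projective distance (Birkhoff, 1957). Two proportions with odds ratio $K\ge1$ differ by at most $(\sqrt K-1)/(\sqrt K+1)$, the coefficient of colligation of Yule (1912). We prove what we need of both facts.

## 3 METHOD: SUMMING OVER A SET AND ITS COMPLEMENT

### 3.1 The Cross-Ratio Inequality

**Lemma 1 (Cross-ratio inequality).** *Fix a head and omit its subscript. For every $S\subseteq\mathcal X$,*

$$
p(S)-\widehat p(S)\le(e^\omega-1)\,\widehat p(S)\,\bigl(1-p(S)\bigr). \tag{4}
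$$

*Consequently,*

$$
p(S)\le e^\omega\,\widehat p(S),\qquad p(S)-\widehat p(S)\le\tanh(\omega/4). \tag{5}
$$

*The same statements hold with $p$ and $\widehat p$ exchanged.*

The two probabilities on the right of (4) and the error on its left add up to one. Bounding the product in terms of the sum therefore leaves an inequality in the error alone. Appendix A.1 gives the proof.

### 3.2 Guarantees for Shared GQA Selection

**Theorem 2 (Shared selection; SubCenSA Theorems 3 and 17).** *For every $S\subseteq\mathcal X$,*

$$
e^{-\Omega}J(S)\le\widehat J(S)\le e^\Omega J(S),\qquad |J(S)-\widehat J(S)|\le\tau_G. \tag{6}
$$

*In particular, $\mathrm{TV}(J,\widehat J)\le\tau_G$. Moreover:*

**(A)** *If $\Delta>2\Omega$, then $\widehat S=S^\star$.*

**(B)** $J(\widehat S)\ge e^{-2\Omega}J(S^\star)$.

**(C)** $J(\widehat S)\ge J(S^\star)-2\tau_G$.

**(D)** *If $\|\mathbf v_i\|_2\le V$ for all $i$, then*

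$$
\sum_h\beta_h\bigl\|\mathbf o_h-\mathbf o_{h,\mathcal A\cup\widehat S}\bigr\|_2
\le2V\Bigl[1-J(\mathcal A)-\max\bigl\{e^{-2\Omega}J(S^\star),\ J(S^\star)-2\tau_G\bigr\}\Bigr].
$$

The first entry of the maximum is nonnegative, so (D) contains both output bounds of SubCenSA's Theorem 17. With one head, (6) also gives its Theorem 16. Residuals may have either sign, and the mandatory mass need not be estimated exactly. Appendix A.2 proves the theorem.

### 3.3 Specialization to Sub-Centroids

Theorem 2 does not depend on how the masses are estimated. SubCenSA uses the exact mandatory mass and replaces each optional key by the mean of its subcluster. If this changes every logit by at most $r$, then all residuals lie in $[0,r^2/2]$, so $\Omega\le r^2/2$. Appendix B proves this and the remaining single-head results for completeness.

## 4 COMPARISON WITH EXISTING PROOFS

The substantive step is the constant $\tanh(\omega/4)$. Table 1 compares the routes to it, including those that could be substituted into the original proof.

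*Table 1: Routes to the total-variation bound. Here $\ell$ and $L$ are the extreme likelihood ratios.*

| Proof | Steps |
|---|---|
| SubCenSA, Theorem 16 | Pass to a mean absolute deviation, reduce to a two-point law, and maximize over its mean. |
| Reeb et al., Proposition 7 | Set aside $L=\ell$, construct a common lower bound for the two vectors, obtain $\frac{(L-1)(1-\ell)}{L-\ell}$, and apply AM–GM. |
| Mihajlovic, Lemma SC.2 | Set aside $L=\ell$, obtain the same fraction from a chord of a convex function, and maximize at fixed $L/\ell$. |
| Cohen & Fausti, Theorem 5.1 | Describe Hilbert balls as polytopes and bound the distance to their vertices. |
| Wu & Xu, Lemma 1 | Reduce to a function of one probability and locate its maximum. The ratio bound is proved separately. |
| Lemma 1 above | Sum a pairwise inequality and use $4ut\le(u+t)^2$. The same sum gives the ratio bound. |

The proof of Reeb et al. also avoids calculus, and it covers general cones. In the present setting, ours dispenses with its auxiliary vector, its intermediate fraction, and its degenerate case.

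There are two smaller savings over the SubCenSA proof. Parts (A)–(C) become instances of one implication. Part (D) needs neither the attention output of the unread tokens nor a separate truncation theorem.

## 5 CONCLUSIONS

The complete SubCenSA selection theorem follows from inequality (4), an average over heads, and the definitions of top-$m$ selection and attention. Its multiplicative and additive guarantees are two ways of bounding one product.

**Limitations and future work.** The multiplicative half of the theorem already had a short proof, and the saving for that half alone is modest. The main gain is that the additive half now comes from the same inequality at the cost of two more lines. Like the original, the result concerns one attention state. It does not control how errors accumulate during generation.

## A SELECTION ANALYSIS

This appendix is the entire proof of the main theorem. It uses only the definitions in Section 2.

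### A.1 The Cross-Ratio Inequality

*Proof of Lemma 1.* Put $K=e^\omega\ge1$. For any atoms $x,y$, the normalizers cancel to give

$$
p(x)\widehat p(y)=e^{e_x-e_y}\,\widehat p(x)p(y)\le K\,\widehat p(x)p(y).
$$

Write $u=\widehat p(S)$, $t=1-p(S)$, and $d=p(S)-\widehat p(S)=1-u-t$. Summing over $x\in S$ and $y\notin S$ gives $(1-t)(1-u)\le Kut$. Expanding the left side yields (4):

$$
d\le(K-1)ut.
$$

Since $ut\le u$, we get $p(S)=u+d\le Ku$. Since $4ut\le(u+t)^2=(1-d)^2$, we get

$$
(1+d)^2=(1-d)^2+4d\le K(1-d)^2.
$$

As $|d|\le1$, taking square roots gives $d\le(\sqrt K-1)/(\sqrt K+1)=\tanh(\omega/4)$.

Exchanging $M$ and $\widehat M$ negates the residuals and preserves $\omega$, which gives the exchanged statements. □

### A.2 Shared GQA Selection

*Proof of Theorem 2.* (Scores.) Average (5) and its exchanged version with weights $\beta_h$, using $\omega_h\le\Omega$ in the ratio bounds. This gives (6).

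(Selection.) Apply (6) once to each of two atom sets $S$ and $T$:

$$
\widehat J(S)\le\widehat J(T)\quad\Longrightarrow\quad
J(S)\le\min\bigl\{e^{2\Omega}J(T),\ J(T)+2\tau_G\bigr\}. \tag{7}
$$

The top-$m$ property gives $\widehat J(S^\star)\le\widehat J(\widehat S)$, so (B) and (C) follow. If $\widehat S\ne S^\star$, choose $B\in S^\star\setminus\widehat S$ and $C\in\widehat S\setminus S^\star$. Then $\widehat J(B)\le\widehat J(C)$, so (7) gives $\Delta\le2\Omega$. This proves (A).

(Output.) Let $R=\mathcal A\cup\widehat S$. By (1), $\sum_{i\in R}w_{h,i}(\mathbf v_i-\mathbf o_{h,R})=0$ and $\|\mathbf o_{h,R}\|_2\le V$. Hence

$$
\|\mathbf o_h-\mathbf o_{h,R}\|_2
=\Bigl\|\sum_{i\notin R}w_{h,i}(\mathbf v_i-\mathbf o_{h,R})\Bigr\|_2
\le2V\bigl(1-p_h(R)\bigr).
$$

Averaging over heads gives the bound $2V[1-J(\mathcal A)-J(\widehat S)]$. Inserting (B) and (C) proves (D). □

## B SINGLE-HEAD ESTIMATION AND RANKING

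This appendix is not needed for Theorem 2. It condenses the standard arguments that the SubCenSA paper uses for its preliminary theorems, including the chord bound of Hoeffding (1963). We claim no novelty for it.

Fix one head with logits $s_i=\mathbf a^\top\mathbf k_i$. Let $\mathcal P$ partition a block $B$ into non-empty parts $\mathcal C_j$, with sizes $n_j$ and mean keys $\mathbf c_j$. Define

$$
\widehat M(B)=\widehat M_{\mathcal P}=\sum_jn_je^{\mathbf a^\top\mathbf c_j},\qquad
\pi_j=\frac{n_je^{\mathbf a^\top\mathbf c_j}}{\widehat M_{\mathcal P}},\qquad
z_i=\mathbf a^\top(\mathbf k_i-\mathbf c_j)\quad(i\in\mathcal C_j).
$$

Put $r_j=\max_{i\in\mathcal C_j}|z_i|$, $r_B=\max_jr_j$, and $D_B=\max_j\max_{i\in\mathcal C_j}\|\mathbf k_i-\mathbf c_j\|_2$. Let $\boldsymbol\mu_B$ be the mean key of $B$.

**Proposition 3 (Single-head bounds; SubCenSA Theorems 1 and 2).**

**(i)** *Refining $\mathcal P$ cannot decrease $\widehat M_{\mathcal P}$. In particular, $|B|e^{\mathbf a^\top\boldsymbol\mu_B}\le\widehat M_{\mathcal P}\le M(B)$.*

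**(ii)** $0\le e_B\le\log\sum_j\pi_je^{r_j^2/2}\le r_B^2/2\le\|\mathbf a\|_2^2D_B^2/2$.

**(iii)** *Suppose every optional block is estimated in this way. If $e_B<\log(M(B)/M(C))$, then $\widehat M(B)>\widehat M(C)$. With $\epsilon^\star=\max_{B\in S^\star}e_B$, we have $M(\widehat S)\ge e^{-\epsilon^\star}M(S^\star)$, and $\epsilon^\star<\Delta$ implies $\widehat S=S^\star$.*

*Proof.* (i) The mean of a part is the count-weighted average of the means of its subparts. Jensen's inequality for the exponential, summed over parts, gives monotonicity. The two endpoints are the one-part and singleton partitions.

(ii) Part (i) gives $e_B\ge0$. Within $\mathcal C_j$, the $z_i$ average to zero and lie in $[-r_j,r_j]$. On that interval the exponential lies below its chord, whose value at zero is $\cosh r_j$ (trivially so if $r_j=0$). Therefore

$$
e^{e_B}=\sum_j\frac{\pi_j}{n_j}\sum_{i\in\mathcal C_j}e^{z_i}
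\le\sum_j\pi_j\cosh r_j\le\sum_j\pi_je^{r_j^2/2}\le e^{r_B^2/2}.
$$

The middle inequality compares power series using $(2n)!\ge2^nn!$. Cauchy–Schwarz gives $r_B\le\|\mathbf a\|_2D_B$.

(iii) The hypothesis gives $\widehat M(B)=e^{-e_B}M(B)>M(C)\ge\widehat M(C)$. If $\epsilon^\star<\Delta$, this applies to every $B\in S^\star$ and $C\in\mathcal O\setminus S^\star$, so $\widehat S=S^\star$. In all cases,

$$
M(\widehat S)\ge\widehat M(\widehat S)\ge\widehat M(S^\star)\ge e^{-\epsilon^\star}M(S^\star).\qquad\square
$$
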